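\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asp}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{When Memoryless Bearing-only Control of Leader-First Follower Formations Can Be Almost Globally Collision-Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The almost global convergence theorems for bearing-only formation control on leader-first follower (LFF) and ordered LFF graphs set collisions aside. This work asks when a different control law can remove that proviso. We consider point agents, $C^1$ time-invariant memoryless laws, and targets in which no follower is collinear with two of its neighbors. In the plane, an LFF graph admits a locally exponentially stabilizing law whose colliding initial conditions have measure zero if and only if it is \emph{triangulated}, meaning that the two agents sensed by each follower are joined by an edge. The obstruction covers laws tailored to each agent and to the target, and on a graph with five agents it also covers asymptotically stabilizing laws. In dimension three and higher there is no obstruction: every ordered LFF graph admits such a law. The laws we construct are sums of smooth edge terms, and they converge exponentially and without collision from almost every initial condition.
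\end{abstract}

\section{INTRODUCTION}

Bearing-only formation control (BOFC) asks a team of agents to assemble a prescribed shape when each agent can measure only the directions to its neighbors. The problem is motivated by cameras and other passive sensors, and is surveyed in \cite{ZZ19}. For undirected sensing, Zhao and Zelazo \cite{ZZ16} showed that a projection law stabilizes infinitesimally bearing rigid formations almost globally. Trinh et al.\ \cite{Trinh} carried this law over to the directed \emph{leader-first follower} (LFF) graphs, in which each agent after the first two senses exactly two earlier agents. Shi and Zelazo \cite{SZ} extended it to \emph{ordered} LFF graphs, which may have more forward edges. They also posed the design problem for general sums of edge terms \cite[Problem~1]{SZ}.

A bearing is undefined when its two agents meet, and these results presume that this does not happen \cite[Remark~1]{SZ}. The same convention is still standard \cite[Remark~1]{Song}. Sufficient conditions for avoiding collisions are given in \cite{ZZ16,Trinh}, and collision avoidance terms are added to a gradient law in \cite{Tron}. Karimian and Tron \cite{KT} instead continue trajectories through collisions as Filippov solutions, and prove convergence on acyclic graphs in that sense. Topology prevents a locally Lipschitz static feedback from succeeding from \emph{every} initial condition; see \cite[Proposition~5]{Path} for a recent statement. That argument leaves open whether the failures can be confined to a set of measure zero, which is what an unconditional almost global theorem requires.

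A small example shows that the answer depends on the graph and on the dimension. Let agent 2 sense agent 1, and let agents 3 and 4 both sense agents 1 and 2. Suppose that agent 5 senses agents 3 and 4. In the plane, every $C^1$ memoryless law that makes the target asymptotically stable then drives agent 5 into a neighbor from an open set of initial conditions. If agent 5 senses agents 2 and 3 instead, a smooth law reaches the target without collision from almost every initial condition. In $\R^3$, both graphs admit such a law.

This paper makes three contributions, all for point agents, for $C^1$ time-invariant memoryless laws, and under the non-collinearity assumption of \cite{SZ}. The first is an impossibility result in the plane. If some follower in an ordered LFF graph senses no adjacent pair of agents, then every exponentially stabilizing law has an open set of collisions (Theorem~\ref{thm:no}). No symmetry or additive structure is assumed of the law. The second is a matching construction (Theorem~\ref{thm:plane}), which shows that the solvable LFF graphs in the plane are exactly the triangulated ones. Such graphs are also known to be favorable in distance-based control \cite{CBB}. The third is a construction for every ordered LFF graph in every dimension $d\ge3$ (Theorem~\ref{thm:space}). Thus, after a change of control law, the convergence guarantee of \cite[Theorem~2]{SZ} holds in space with no assumption about collisions, while in the plane this is impossible for most large LFF graphs. One class of planar ordered LFF graphs remains undecided and is described in Section~\ref{sec:end}.

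Section~\ref{sec:setup} states the problem and a criterion for collisions. Section~\ref{sec:main} proves the three theorems. Section~\ref{sec:ex} applies them to examples, including the eight-agent network of \cite{SZ}, and Section~\ref{sec:end} concludes.

\paragraph*{Notations}
The Euclidean norm is $\|\cdot\|$, and $\mathbb S^{d-1}$ is the unit sphere in $\R^d$. For a unit vector $g$, we write $P_g=I-gg^T$. In the plane, $J$ is the counterclockwise rotation by $\pi/2$, so that $(Jx)^Ty=\det[x,y]$. A \emph{null} set is a set of Lebesgue measure zero. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Bearing-Only Formation Control and Collisions}\label{sec:setup}

We consider $n\geq3$ agents $\dot p_i=u_i$ in $\R^d$, $d\ge2$, with a common reference frame. The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is directed, and $\N_i=\{j: ij\in\mathcal E\}$. Agent $i$ measures the bearings
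\[
g_{ij}=\frac{p_j-p_i}{r_{ij}},\qquad r_{ij}=\|p_j-p_i\|,\qquad j\in\N_i .
\]
Let $\Omega\subset\R^{dn}$ be the set of configurations of $n$ distinct points. The target is a configuration $p^*\in\Omega$, and a star marks a quantity evaluated at $p^*$.

\subsection{Graphs and Control Laws}

\begin{definition}
The graph $\mathcal G$ is an \emph{ordered LFF graph} if $\N_1=\emptyset$, $\N_2=\{1\}$, and, for $i\geq3$, $\N_i\subseteq\{1,\dots,i-1\}$ and $|\N_i|\ge2$. It is an \emph{LFF graph} if moreover $|\N_i|=2$ for all $i\ge3$. We call the agents $i\ge3$ \emph{followers}. A follower $i$ is \emph{braced} if $jk\in\mathcal E$ for some $j,k\in\N_i$. An LFF graph is \emph{triangulated} if all its followers are braced.
\end{definition}

The following assumption, from \cite{SZ}, is in force throughout.

\begin{asp}\label{asp}
For every follower $i$ and all distinct $j,k\in\N_i$, the points $p_i^*,p_j^*,p_k^*$ are not collinear.
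\end{asp}

\begin{definition}
A \emph{bearing law} is a control $u_i=F_i\big((g_{ij})_{j\in\N_i}\big)$ in which each $F_i:(\mathbb S^{d-1})^{|\N_i|}\to\R^d$ is $C^1$ and vanishes at the target bearings. In particular, $u_1=0$. The law is \emph{edgewise} if $F_i=\sum_{j\in\N_i}\kappa_{ij}(g_{ij})$. It is \emph{exponentially (asymptotically) stabilizing} if, with $p_1=p_1^*$ and $p_2=p_2^*$, the point $(p_3^*,\dots,p_n^*)$ is a locally exponentially (asymptotically) stable equilibrium of the followers.
\end{definition}

The functions $F_i$ may differ between agents and may be designed with full knowledge of $\mathcal G$ and $p^*$. Edgewise laws have the form requested in \cite[Problem~1]{SZ}.

Velocities under a bearing law are bounded. A maximal solution in $\Omega$ therefore either exists for all $t\geq0$, or tends at a finite time $T$ to a configuration in which two agents coincide. In the second case we say that it \emph{collides}.

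\begin{prob}\label{prob}
Find a bearing law such that
\begin{itemize}
\item[i)] it is exponentially stabilizing;
\item[ii)] the set of colliding initial conditions is null;
\item[iii)] from almost every initial condition, $p(t)$ converges exponentially to a translated and positively scaled copy of $p^*$.
\end{itemize}
\end{prob}

The constants in iii) may depend on the initial condition. Our impossibility result concerns i) and ii) alone, while our constructions satisfy all three requirements.

\subsection{A Criterion for Capture}

When two neighbors are very close, the bearing between them can turn much faster than any other. If it settles on a direction along which the two agents approach, they collide.

\begin{lemma}\label{lem:capture}
Consider a bearing law, an edge $ij$, and a point $q\in\R^{dn}$ in which $q_i=q_j$ is the only coincidence. Let $\Phi(g)$ be the value of $u_i-u_j$ when $g_{ij}$ is set to $g$ and all other bearings are evaluated at $q$. Suppose that, for some $\bar g\in\mathbb S^{d-1}$ and $s>0$,
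\begin{equation}\label{eq:capture}
\Phi(\bar g)=s\bar g,\qquad v^TD\Phi(\bar g)v>s\quad\text{for all unit vectors } v\perp\bar g .
\end{equation}
Then agents $i$ and $j$ collide from a nonempty open set of initial conditions.
\end{lemma}

\begin{proof}
Write $r=r_{ij}$ and $g=g_{ij}$. Then $u_i-u_j=\Phi(g)+e(p)$, where $e(p)\to0$ as $p\to q$ by uniform continuity, and
\[
\dot r=-g^T(\Phi(g)+e),\qquad r\,\tfrac{d}{dt}(\bar g^Tg)=-\bar g^TP_g(\Phi(g)+e).
\]
For $g$ near $\bar g$, put $v=P_{\bar g}g$. We have $P_g\bar g=-v+O(\|v\|^2)$ and $\bar g^TP_g\bar g=\|v\|^2$, so
\[
-\bar g^TP_g\Phi(g)=v^TD\Phi(\bar g)v-s\|v\|^2+o(\|v\|^2).
\]
Hence there are a closed spherical cap $\mathcal C$ centered at $\bar g$ and an $\eta>0$ such that $g^T\Phi(g)\ge2\eta$ on $\mathcal C$ and $-\bar g^TP_g\Phi(g)\ge2\eta$ on its boundary. Choose $\delta>0$ so that, when $\|p-q\|\le\delta$, we have $\|e\|\le\eta$ and no other pair coincides. Let $W$ bound $\|\dot p\|$.

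Consider the open set where $\|p-q\|<\delta/2$, $g$ is interior to $\mathcal C$, and $0<r<\eta\delta/(2W)$. Along a solution that starts there, $g$ stays in $\mathcal C$ and $\dot r\le-\eta$ as long as $\|p-q\|\le\delta$. Leaving this ball takes time at least $\delta/(2W)$, and $r$ reaches zero sooner.
\end{proof}

\begin{remark}
The projection law $u_i=-\sum_{j\in\N_i}P_{g_{ij}}g_{ij}^*$ of \cite{Trinh,SZ} violates ii) on every ordered LFF graph, so a change of law is needed in every dimension. To see this, write $g_{31}^*=\cos\alpha\,g_{32}^*+\sin\alpha\,\nu$ with $\alpha\in(0,\pi)$ and a unit vector $\nu\perp g_{32}^*$. Take $q_1=q_3=0$ and $q_2=\cos\frac\alpha4\,g_{32}^*+\sin\frac\alpha4\,\nu$. For the edge $31$ we get $\Phi(g)=w-P_gg_{31}^*$ with $w=-P_{q_2}g_{32}^*$. The vector $b=g_{31}^*-w$ satisfies $w^Tb=\sin\frac\alpha4\,(\sin\frac{3\alpha}4-\sin\frac\alpha4)>0$. Then \eqref{eq:capture} holds with $\bar g=b/\|b\|$ and $s=\bar g^Tw$, because $v^TD\Phi(\bar g)v=\bar g^Tg_{31}^*=s+\|b\|$.
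\end{remark}

\section{Solvability on Ordered LFF Graphs}\label{sec:main}

We first prove the obstruction. We then study one follower with two moving neighbors, and use that analysis for both constructions.

\subsection{An Obstruction in the Plane}

A stabilizing follower contracts area, and at least one of its neighbors must be responsible for this. If the follower is not braced, that neighbor's velocity can be set independently of the follower's measurements, and we use this freedom to arrange a capture.

\begin{theorem}\label{thm:no}
Let $d=2$, and let $\mathcal G$ be an ordered LFF graph with a follower $i$ that is not braced. Under every exponentially stabilizing bearing law, agent $i$ collides with one of its neighbors from a nonempty open set of initial conditions. If $\N_i\cap\{1,2\}=\emptyset$, the same holds under every asymptotically stabilizing bearing law.
\end{theorem}

\begin{proof}
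Write $g_{im}=g(\theta_m)=(\cos\theta_m,\sin\theta_m)^T$, and regard $F_i$ as a function of $\theta=(\theta_m)_{m\in\N_i}$. Put $a_m=\partial F_i/\partial\theta_m$ and $\beta_m=(Jg(\theta_m))^Ta_m$. Then
\begin{equation}\label{eq:jac}
\frac{\partial u_i}{\partial p_i}=-\sum_{m\in\N_i}\frac{a_m(Jg_{im})^T}{r_{im}},\qquad \dv_{p_i}u_i=-\sum_{m\in\N_i}\frac{\beta_m}{r_{im}} .
\end{equation}
It suffices to find $j\in\N_i$, angles $\theta$, unit vectors $h=(h_l)_{l\in\N_j}$, and a number $s$ with
\begin{equation}\label{eq:goal}
F_i(\theta)-F_j(h)=s\,g(\theta_j),\qquad 0<s<\beta_j(\theta).
\end{equation}
Indeed, $\N_i\cap\N_j=\emptyset$ because $i$ is not braced. We may thus set $q_i=q_j=0$, place each $m\in\N_i\setminus\{j\}$ on the ray with direction $g(\theta_m)$, and place each $l\in\N_j$ on the ray with direction $h_l$. We give all agents other than $i$ and $j$ distinct positive distances from the origin. Then \eqref{eq:goal} is \eqref{eq:capture}, and Lemma~\ref{lem:capture} applies.

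For a follower $m$, let $f_m$ be its vector field when all earlier agents rest at their targets. The point $p_m^*$ inherits, as an equilibrium of $f_m$, the stability assumed of the law.

Suppose that the law is exponentially stabilizing. The matrix in \eqref{eq:jac} is then Hurwitz at $p^*$ \cite[Corollary~4.3]{Khalil}. Its trace is negative, so $\beta_j(\theta^*)>0$ for some $j$. It is invertible, so some $a_k(\theta^*)$ is linearly independent of $a_j(\theta^*)$. Keep the remaining angles at their target values. By the implicit function theorem, the equation $F_i(\theta)=s\,g(\theta_j)$ can be solved for $(\theta_j,\theta_k)$ when $s$ is small, with $\theta\to\theta^*$ as $s\to0$. Taking $s>0$ small and $h_l=g_{jl}^*$, so that $F_j(h)=0$, gives \eqref{eq:goal}.

Now suppose that the law is asymptotically stabilizing and that every $m\in\N_i$ is a follower. By Brockett's theorem \cite{Brockett}, the image of a $C^1$ vector field with an asymptotically stable equilibrium contains a neighborhood of zero. So there is an $\eta>0$ such that the image of each $F_m$, $m\in\N_i$, contains the ball of radius $2\eta$ about zero. Let $\mathcal U$ be a neighborhood of $p_i^*$ on which $\|f_i\|<\eta$. Under the flow of $f_i$, a small closed disk about $p_i^*$ stays in $\mathcal U$ and converges uniformly to $p_i^*$. By Liouville's formula, $\dv f_i<0$ at some point of $\mathcal U$. At the corresponding angles $\theta$, \eqref{eq:jac} gives $\beta_j(\theta)>0$ for some $j$. For $0<s<\min\{\eta,\beta_j(\theta)\}$, the vector $F_i(\theta)-s\,g(\theta_j)$ lies in the image of $F_j$, which gives \eqref{eq:goal}.
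\end{proof}

\subsection{BOFC with One Follower and Two Moving Neighbors}

Both constructions keep the first two controls of \cite{Trinh},
\begin{equation}\label{eq:first}
u_1=0,\qquad u_2=-P_{g_{21}}g_{21}^*,
\end{equation}
and give each follower $i$ a smooth law that uses two neighbors $j$ and $k$. The first lemma reduces Problem~\ref{prob} to statements about one follower. We call a solution for agents $1,\dots,i-1$ \emph{admissible} if it never collides and converges to $(p_1^*,\dots,p_{i-1}^*)$.

\begin{lemma}\label{lem:cascade}
A smooth bearing law satisfying \eqref{eq:first} solves Problem~\ref{prob} if, for every follower $i$ and every admissible solution of the earlier agents,
\begin{itemize}
\item[a)] $\partial u_i/\partial p_i$ is Hurwitz at $p^*$;
\item[b)] $p_i(t)\to p_i^*$ whenever agent $i$ does not collide with an earlier agent;
\item[c)] the set of $p_i(0)$ from which agent $i$ collides with an earlier agent is null.
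\end{itemize}
\end{lemma}

\begin{proof}
The Jacobian of the followers is block triangular, so a) gives i). Under \eqref{eq:first}, $r_{21}$ is constant, and $\sigma=g_{21}^Tg_{21}^*$ obeys $\dot\sigma=(1-\sigma^2)/r_{21}$. Thus $g_{21}\to g_{21}^*$ exponentially unless $g_{21}(0)=-g_{21}^*$, which is a null set. Fix $p_1(0)$ and $p_2(0)$ outside this set. Translations and the scalings $p(t)\mapsto\lambda p(t/\lambda)$, $\lambda>0$, map solutions to solutions, so we may assume that $p_1=p_1^*$ and $r_{21}=r_{21}^*$.

We proceed by induction on $i$. The existence time is lower semicontinuous in the initial condition, so the colliding initial conditions form a Borel set. By b), c) and Fubini's theorem, the solution for agents $1,\dots,i$ is admissible for almost every $(p_3(0),\dots,p_i(0))$. Near $p^*$ the closed loop is smooth, and the errors of the earlier agents enter as an exponentially decaying input. A quadratic Lyapunov function for the matrix in a) then shows that $p_i$ converges exponentially.
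\end{proof}

Fix a follower $i$ and put $x=p_i-p_i^*$. For $m\in\{j,k\}$, define
\[
x_m=p_m^*-p_i^*,\qquad r_m(x)=\|x_m-x\|,\qquad g_m(x)=\frac{x_m-x}{r_m(x)},\qquad \zeta_m(x)=g_m(x)-g_{im}^* .
\]
Let $f(x)$, for $x\notin\{x_j,x_k\}$, be the velocity of agent $i$ when $j$ and $k$ are at their targets. Set $\rho(x)=\|x\|^2/(1+\|x\|)$.

\begin{lemma}\label{lem:est}
There are $c,C>0$, depending only on $p^*$, such that for $x\ne x_m$,
\[
\|\zeta_m\|\le\frac{C\|x\|}{1+\|x\|},\qquad -x^T\zeta_m\ge\frac{c\,\|P_{g_{im}^*}x\|^2}{1+\|x\|}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $\|\zeta_m\|\le\min\{2,\,2\|x\|/r_{im}^*\}$. Since $x=r_{im}^*g_{im}^*-r_mg_m$, we have $-x^T\zeta_m=\frac12(r_m+r_{im}^*)\|\zeta_m\|^2$ and $P_{g_{im}^*}\zeta_m=-P_{g_{im}^*}x/r_m$. Hence $-x^T\zeta_m\ge\|P_{g_{im}^*}x\|^2/(2r_m)$, and $r_m\le r_{im}^*+\|x\|$.
\end{proof}

A small displacement of a nearby neighbor can change its bearing completely. The next lemma shows that the inequalities we need nevertheless survive when the neighbors move.

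\begin{lemma}\label{lem:moving}
Let $B$ be a matrix such that $(Bx)^Tf(x)\ge c\rho(x)$ for all $x\notin\{x_j,x_k\}$. If the earlier agents follow an admissible solution and agent $i$ does not collide, then
\[
(Bx)^T\dot x\ge c\rho(x)-o(1)(1+\|x\|)\qquad\text{as } t\to\infty .
\]
\end{lemma}

\begin{proof}
At time $t$, let $m\in\{j,k\}$ be the neighbor nearer to $p_i$, and let $l$ be the other. Put $x'=x-(p_m-p_m^*)=x+o(1)$. Then $x_m-x'=p_m-p_i$ and $x_l-x'=p_l-p_i+o(1)$. The distance $\|p_l-p_i\|\ge\frac12\|p_j-p_k\|$ is bounded away from zero, so $\dot x=f(x')+o(1)$. Apply the hypothesis at $x'$, and use that $f$ is bounded and $\rho$ is Lipschitz.
\end{proof}

The last tool excludes collisions along which volume does not shrink too quickly. It adapts an idea of Aizenman \cite{Aizenman} for volume-preserving flows.

\begin{lemma}\label{lem:null}
Fix an admissible solution of the earlier agents and a number $0<\gamma<d-1$. The set of $p_i(0)$ from which agent $i$ collides with an earlier agent at some time $T$, with
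\begin{equation}\label{eq:div}
\dv_{p_i}u_i\ge-\frac{\gamma}{T-t}\qquad\text{for all $t<T$ close to $T$},
\end{equation}
is null.
\end{lemma}

\begin{proof}
Let $\phi_t(\xi)$ be the position of agent $i$ when $p_i(0)=\xi$, and let $T(\xi)\le\infty$ be its collision time. The function $\chi(y)=\|y\|^{-\gamma-1}\mathbf 1_{\{\|y\|\le1\}}$ is integrable on $\R^d$. The map $\phi_t$ is a diffeomorphism from the open set $\{T>t\}$ onto its image. For every $m<i$ and every integer $R$, a change of variables therefore gives
\[
\int_{\R^d}\int_0^{\min\{T(\xi),R\}}\chi\big(\phi_t(\xi)-p_m(t)\big)\det D\phi_t(\xi)\,dt\,d\xi\le R\int_{\R^d}\chi<\infty .
\]
So the inner integral is finite for almost every $\xi$. Suppose that agent $i$ collides with $m$ at a time $T\le R$ and that \eqref{eq:div} holds. Near $T$, Liouville's formula gives $\det D\phi_t\ge c(T-t)^\gamma$, and the bound on speeds gives $\|\phi_t-p_m\|\le C(T-t)$. The integrand is then at least $c/(T-t)$, and the inner integral diverges.
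\end{proof}

\subsection{BOFC with Triangulated Graphs in the Plane}

Let $\mathcal G$ be a triangulated LFF graph. For each follower $i$, write $\N_i=\{j,k\}$ with $jk\in\mathcal E$, so that $j>k$. Consider the edgewise law
\begin{equation}\label{eq:plane}
u_i=-J\big[\omega_j(g_{ij}-g_{ij}^*)+\omega_k(g_{ik}-g_{ik}^*)\big]+\varepsilon\,(g_{ij}-g_{ij}^*),
\end{equation}
with positive gains $\omega_m$ and $\varepsilon$. The bracket is a weighted form of the gradient law of \cite{Tron,KT}. Turning it through a right angle, in the spirit of gyroscopic avoidance \cite{Chang}, makes it area preserving. Indeed, $\partial g_{im}/\partial p_i=-P_{g_{im}}/r_{im}$ and $\tr(JP_g)=0$, so
\begin{equation}\label{eq:divplane}
\dv_{p_i}u_i=-\varepsilon/r_{ij}.
\end{equation}
All contraction is thus assigned to the neighbor $j$. The gain $\omega_m$ belongs to the \emph{sensed} agent $m$. When $i$ and $j$ are close, they measure nearly the same bearing to $k$ but want different ones, and this will make them pass each other.

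\begin{theorem}\label{thm:plane}
Let $d=2$, let Assumption~\ref{asp} hold, and let $\mathcal G$ be an ordered LFF graph that contains a spanning triangulated LFF subgraph. For suitable gains, the law \eqref{eq:first}, \eqref{eq:plane} on this subgraph solves Problem~\ref{prob}.
\end{theorem}

\begin{proof}
We discard the other edges, choose the gains, and verify the conditions of Lemma~\ref{lem:cascade}.

\emph{Step 1: the gains.} Set $\omega_1=1$. For a follower $i$ with $j=2$, and hence $k=1$, define
\[
\delta_i=\min_{h\in\mathbb S^1}\|J(g_{i1}^*-h)+P_hg_{21}^*\| .
\]
The inner product of this vector with $h$ is $h^TJg_{i1}^*$, which vanishes only for $h=\pm g_{i1}^*$. For $h=g_{i1}^*$ the vector is nonzero by Assumption~\ref{asp}, and for $h=-g_{i1}^*$ its norm is at least $1$. Hence $\delta_i>0$.

For a follower $i$ with $j\ge3$, write $\N_j=\{k,l\}$ and $b_i=g_{jk}^*-g_{ik}^*$, and define
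\[
\delta_i=\min_{h\in\mathbb S^1}\|\omega_kb_i-\omega_l(h-g_{jl}^*)\|=\big|\,\|\omega_kb_i+\omega_lg_{jl}^*\|-\omega_l\big| .
\]
This vanishes only if $\omega_k\|b_i\|^2+2\omega_lb_i^Tg_{jl}^*=0$. Since $b_i\ne0$ by Assumption~\ref{asp}, at most one ratio $\omega_k/\omega_l$ is excluded.

Each $\delta_i$ depends only on gains with index below $j=\max\N_i$. We may therefore choose $\omega_2,\omega_3,\dots$ in turn. At step $m$, take $\omega_m>0$ so that $\omega_m\le\delta_i/8$ whenever $\max\N_i=m$, and so that $\omega_m$ forms none of the finitely many excluded ratios with an earlier gain. Then every $\delta_i$ is positive. Finally, take $\varepsilon\le\min_i\delta_i/32$. Steps 3 and 4 impose finitely many further upper bounds on $\varepsilon$, which depend only on $p^*$ and the $\omega_m$.

\emph{Step 2: collisions.} Suppose that agent $i$ collides at time $T$. The earlier agents are distinct at that time. If the collision is not with $j$, then \eqref{eq:divplane} is bounded near $T$, and \eqref{eq:div} holds with $\gamma=1/2$.

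If the collision is with $j$, then $g_{ik}$ and $g_{jk}$ have the same limit. Subtracting the laws of $i$ and $j$ gives $u_i-u_j=w+e(t)$, where
\[
w=\begin{cases}J\big(g_{i1}^*-g_{21}(T)\big)+P_{g_{21}(T)}g_{21}^*, & j=2,\\ -J\big[\omega_kb_i-\omega_l(g_{jl}(T)-g_{jl}^*)\big], & j\ge3,\end{cases}
\]
and $\limsup_{t\to T}\|e(t)\|\le2\omega_j+4\varepsilon\le3\delta_i/8$. Since $\|w\|\ge\delta_i$, integration over $[t,T]$ yields $r_{ij}(t)\ge\delta_i(T-t)/2$ near $T$. By \eqref{eq:divplane}, condition \eqref{eq:div} again holds with $\gamma=1/2$. Lemma~\ref{lem:null} gives c).

\emph{Step 3: local stability and rotation.} We have $Df(0)=JS-\varepsilon P_{g_{ij}^*}/r_{ij}^*$, where $S=\sum_{m\in\{j,k\}}\omega_mP_{g_{im}^*}/r_{im}^*$ is positive definite by Assumption~\ref{asp}. The trace of $Df(0)$ is negative, and its determinant is positive for small $\varepsilon$. This gives a). By Lemma~\ref{lem:est} and Assumption~\ref{asp}, for small $\varepsilon$ we also have
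\begin{equation}\label{eq:rot}
\ell(x):=(Jx)^Tf(x)=-\omega_jx^T\zeta_j-\omega_kx^T\zeta_k+\varepsilon(Jx)^T\zeta_j\ge c\rho(x).
\end{equation}

\emph{Step 4: boundedness.} From now on, suppose that agent $i$ does not collide. Put $\omega=\omega_j+\omega_k$ and $b=\omega_jg_{ij}^*+\omega_kg_{ik}^*+\varepsilon Jg_{ij}^*$. For small $\varepsilon$ we have $\|b\|<\omega$, so $U(x)=\omega\|x\|+b^Tx$ is radially unbounded. The neighbors stay bounded, so $g_{im}=-x/\|x\|+O(1/\|x\|)$ for large $\|x\|$, uniformly in $t$. Therefore
\[
\dot x=J\nabla U-\varepsilon\frac{x}{\|x\|}+O(1/\|x\|),\qquad \dot U\le-\varepsilon(\omega-\|b\|)+O(1/\|x\|).
\]
The last expression is negative for large $\|x\|$, so $x(t)$ is bounded.

\emph{Step 5: a Lyapunov function.} Let $V(x)$ be the flux of $f$ across the segment from $0$ to $x$,
\[
V(x)=\int_0^1\det[x,f(sx)]\,ds=\int_0^1\frac{\ell(sx)}{s}\,ds .
\]
It is continuous on $\R^2$ by dominated convergence, and it is positive for $x\ne0$ by \eqref{eq:rot}. It is smooth outside the two rays $\Gamma=\{sx_m: s\ge1,\ m\in\{j,k\}\}$. Every $2\times2$ matrix $A$ satisfies $\det[x,Av]=\det[v,Ax]+\tr(A)\det[x,v]$. For $x\notin\Gamma$, this identity and \eqref{eq:divplane} give
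\begin{align*}
DV(x)v&=\int_0^1\det\big[v,\,f(sx)+sDf(sx)x\big]\,ds+\det[x,v]\int_0^1s\,\dv f(sx)\,ds\\
&=\det[v,f(x)]-\mu(x)\det[x,v],
\end{align*}
where $\mu(x)=\varepsilon\int_0^1 s/r_j(sx)\,ds\ge\varepsilon/(2r_{ij}^*+2\|x\|)$. Taking $v=f(x)$, we obtain
\begin{equation}\label{eq:V}
DV(x)f(x)=-\mu(x)\ell(x)\le-\frac{c\|x\|^2}{(1+\|x\|)^2},\qquad x\notin\Gamma .
\end{equation}

\emph{Step 6: convergence.} Suppose that $x(t_\nu)\to\bar x\ne0$ for some $t_\nu\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of the curves $x(t_\nu+\cdot)$ converges locally uniformly to a bounded curve $y:\R\to\R^2$ with $y(0)=\bar x$. It satisfies $\dot y=f(y)$ whenever $y\notin\{x_j,x_k\}$. By uniqueness of solutions at the equilibrium, $y$ never vanishes.

The polar angle of $x$ has derivative $(Jx)^T\dot x/\|x\|^2$. By \eqref{eq:rot} and Lemma~\ref{lem:moving} with $B=J$, the polar angle of $y$ is therefore strictly increasing. So $y$ meets $\Gamma$ only finitely often in each bounded time interval, and \eqref{eq:V} can be integrated along $y$. For $t\le0$ we get $V(y(t))\ge V(\bar x)>0$, which keeps $y(t)$ away from $0$. Then \eqref{eq:V} forces $V(y(t))\to\infty$ as $t\to-\infty$, although $y$ is bounded. This contradiction proves b).
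\end{proof}

Together, Theorems~\ref{thm:no} and~\ref{thm:plane} settle the planar problem for LFF graphs.

\begin{cor}\label{cor:iff}
Let $d=2$, let $\mathcal G$ be an LFF graph, and let Assumption~\ref{asp} hold. The following are equivalent:
\begin{itemize}
\item[1)] some exponentially stabilizing bearing law has a null set of colliding initial conditions;
\item[2)] some smooth edgewise law solves Problem~\ref{prob};
\item[3)] $\mathcal G$ is triangulated.
\end{itemize}
\end{cor}

\begin{proof}
Theorem~\ref{thm:no} shows that 1) implies 3), and Theorem~\ref{thm:plane} shows that 3) implies 2). By definition, 2) implies 1).
\end{proof}

Extra forward edges were proposed in \cite{SZ} as a way to speed up convergence. In the plane they can also make Problem~\ref{prob} solvable.

\begin{cor}\label{cor:repair}
Let $d=2$ and $n\ge4$. Every ordered LFF graph can be enlarged by at most $n-4$ forward edges so that Problem~\ref{prob} is solvable for every target that satisfies Assumption~\ref{asp} on the enlarged graph.
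\end{cor}

\begin{proof}
We build a spanning triangulated subgraph one agent at a time. Agents $1,2,3$ are pairwise adjacent, so agent $4$ may keep any two of its edges. For $i\ge5$, pick $j\in\N_i$ with $j\ge2$ and an edge $jk$ that has been kept. Keep $ij$ and $ik$, adding $ik$ if it is absent. Then apply Theorem~\ref{thm:plane}.
\end{proof}

\subsection{BOFC with Ordered LFF Graphs in Dimension $d\ge3$}

We again assign all contraction to one edge, but now let that edge act along a single line. At least two directions remain in which the agents can miss each other, so no bracing is needed.

For each follower $i$, choose any two distinct neighbors $j,k\in\N_i$ and a unit vector $a$ with
\begin{equation}\label{eq:a}
a^Tg_{ij}^*=0,\qquad 0<|a^Tg_{ik}^*|<1 .
\end{equation}
Such a vector exists because $d\ge3$ and the two target bearings are not parallel. Consider the edgewise law
\begin{equation}\label{eq:space}
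u_i=Maa^Tg_{ij}+\kappa(g_{ik}),\qquad \kappa(g)=\big(e^{L\,g^Tg_{ik}^*}I-Kaa^T\big)(g-g_{ik}^*),
\end{equation}
where $a$ and the positive gains $L,K,M$ depend on $i$.

\begin{theorem}\label{thm:space}
Let $d\ge3$, let $\mathcal G$ be any ordered LFF graph, and let Assumption~\ref{asp} hold. For suitable gains, the law \eqref{eq:first}, \eqref{eq:space} solves Problem~\ref{prob}.
\end{theorem}

\begin{proof}
We choose the gains for $i=3,\dots,n$ in turn, and verify the conditions of Lemma~\ref{lem:cascade}.

\emph{Step 1: the edge $ik$ does not contract volume.} Put $g=g_{ik}$ and $\psi=e^{Lg^Tg_{ik}^*}$. Since $D\kappa=\psi I+L\psi(g-g_{ik}^*)(g_{ik}^*)^T-Kaa^T$, we have
\[
r_{ik}\dv_{p_i}\kappa(g_{ik})=-\tr(D\kappa\,P_g)=\psi\big(L\|P_gg_{ik}^*\|^2-(d-1)\big)+K\|P_ga\|^2 .
\]
By \eqref{eq:a}, we can choose $L$ with $L\|P_ag_{ik}^*\|^2>d-1$. The first term is then positive for $g$ in a neighborhood of $\pm a$. Outside that neighborhood, $\|P_ga\|$ is bounded away from zero. Hence for $K$ large enough,
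\begin{equation}\label{eq:expand}
\dv_{p_i}\kappa(g_{ik})\ge0\quad\text{everywhere}.
\end{equation}

\emph{Step 2: convergence.} By \eqref{eq:a}, $a^Tg_j(x)=-a^Tx/r_j$. Using Lemma~\ref{lem:est} and $\psi\ge e^{-L}$, we find constants $c_1,C_1>0$, independent of $M$, such that
\begin{align*}
x^Tf(x)&=-\frac{M(a^Tx)^2}{r_j}+\psi\,x^T\zeta_k-K(a^Tx)(a^T\zeta_k)\\
&\le\frac{-c_1M(a^Tx)^2-c_1\|P_{g_{ik}^*}x\|^2+C_1|a^Tx|\,\|x\|}{1+\|x\|}.
\end{align*}
Since $a^Tg_{ik}^*\ne0$, we have $(a^Tx)^2+\|P_{g_{ik}^*}x\|^2\ge\lambda\|x\|^2$ for some $\lambda>0$. Let $W=\sup\|\kappa\|+\sup\|F_j\|$, which is already determined, and take
\[
M\ge\max\Big\{1+\frac{C_1^2}{2c_1^2\lambda},\ 5W\Big\}.
\]
Young's inequality now gives $x^Tf(x)\le-\frac12c_1\lambda\rho(x)$. It follows that $x^TDf(0)x\le-\frac12c_1\lambda\|x\|^2$, which proves a). By Lemma~\ref{lem:moving} with $B=-I$, for each $\eta>0$ and all large $t$, the derivative of $\|x\|^2$ is below a negative constant whenever $\|x\|\ge\eta$. This proves b).

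\emph{Step 3: collisions outside a cone.} If agent $i$ collides with an earlier agent other than $j$, then by \eqref{eq:expand} the divergence is bounded below near the collision time. These initial conditions are null by Lemma~\ref{lem:null}.

To study collisions with $j$, write $\xi=p_i-p_j=y+za$ with $y\perp a$. Then
\begin{equation}\label{eq:yz}
\dot y=P_aw,\qquad \dot z=-\frac{Mz}{\|\xi\|}+a^Tw,\qquad w(t,\xi)=\kappa(g_{ik})-u_j(t),
\end{equation}
and $\|w\|\le W\le M/5$. Let $\mathcal K=\{\xi:|z|\le\|y\|\}$. Outside $\mathcal K$, the quantity $|z|$ decreases at rate at least $M/\sqrt2-W\ge M/2$, while $\|y\|$ changes at rate at most $M/5$. Hence a solution that enters $\mathcal K$ remains there.

If a solution collides with $j$ at time $T$ without entering $\mathcal K$ earlier, then $\|\xi\|\ge|z|\ge M(T-t)/2$. By \eqref{eq:expand},
\[
\dv_{p_i}u_i\ge-\frac{M\|y\|^2}{\|\xi\|^3}\ge-\frac{M}{2\|\xi\|}\ge-\frac1{T-t}.
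\]
These initial conditions are null by Lemma~\ref{lem:null} with $\gamma=1<d-1$.

\emph{Step 4: collisions inside the cone.} Fix an integer $R$, and choose $\varrho>0$ with $\|p_j-p_k\|\ge2\varrho$ on $[0,R]$. For these times, $w(t,\cdot)$ has a common Lipschitz constant $\Lambda>0$ on the ball $\|\xi\|\le\varrho$. Define $\tau$ by $e^{2\Lambda\tau}=3/2$. For rational $t_0\in[0,R)$, let $Z$ be the Borel set of states $\xi(t_0)$ whose solution collides with $j$ by time $\min\{R,t_0+\tau\}$, and until then stays in both $\mathcal K$ and the ball. We show that $Z$ is null.

Take two such solutions $\xi$ and $\xi'$ with $z(t_0)=z'(t_0)$ and collision times $T\le T'$. Before time $T$, the slopes $\sigma=z/\|y\|$ and $\sigma'=z'/\|y'\|$ lie in $[-1,1]$. If $z-z'\ge\|y-y'\|$, then
\[
z\ge\sigma'\|y'\|+\sigma'(\|y\|-\|y'\|)=\sigma'\|y\|,
\]
so $\sigma\ge\sigma'$. Moreover, $z/\|\xi\|=\sigma/\sqrt{1+\sigma^2}$ is increasing in $\sigma$. By symmetry, the term $-Mz/\|\xi\|$ in \eqref{eq:yz} cannot increase $|z-z'|$ at any time when $|z-z'|\ge\|y-y'\|$.

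Consequently $\Delta=\max\{\|y-y'\|,|z-z'|\}$ satisfies $\dot\Delta\le2\Lambda\Delta$ almost everywhere, and also $\|\dot y-\dot y'\|\le2\Lambda\Delta$. By Gronwall's inequality, $y-y'$ changes on $[t_0,T]$ by at most
\[
(e^{2\Lambda\tau}-1)\Delta(t_0)=\tfrac12\|y(t_0)-y'(t_0)\| .
\]
Since $y(T)=0$ and $\|y'(T)\|\le W(T'-T)$, we conclude that
\[
\|y(t_0)-y'(t_0)\|\le2W\,|T-T'| .
\]
On each slice of $Z$ with $z$ constant, the state is thus a Lipschitz function of the collision time. A Lipschitz image of a subset of $\R$ is null in $\R^{d-1}$, because $d-1\ge2$. By Fubini's theorem $Z$ is null, and so is its preimage under the flow from time $0$ to time $t_0$, which is a diffeomorphism onto its image.

Every solution that enters $\mathcal K$ and then collides with $j$ passes through such a set $Z$ for one of the countably many pairs $(R,t_0)$. This proves c).
\end{proof}

\section{Examples}\label{sec:ex}

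\subsection{The Eight-Agent Network of Shi and Zelazo}

The LFF graph in \cite[Section~IV-B]{SZ} has
\[
\N_3=\N_4=\{1,2\},\quad \N_5=\{2,3\},\quad \N_6=\{2,4\},\quad \N_7=\{5,6\},\quad \N_8=\{6,7\}.
\]
Agent 7 is not braced, and it senses neither agent 1 nor agent 2. By Theorem~\ref{thm:no}, every asymptotically stabilizing bearing law on this graph has an open set of collisions in the plane.

The ordered LFF graph of \cite{SZ} adds the edges $54$, $65$ and $74$. The edge $65$ alone removes the obstruction: letting agent 6 use the neighbors $\{2,5\}$ gives a spanning triangulated subgraph, and Theorem~\ref{thm:plane} applies. In $\R^3$, where \cite{SZ} simulates these two graphs, Theorem~\ref{thm:space} applies to both.

\subsection{The Proportion of Solvable LFF Graphs}

In an LFF graph, follower $i$ senses one of $\binom{i-1}2$ pairs of earlier agents. Exactly $2i-5$ of these pairs are edges. By Corollary~\ref{cor:iff}, the proportion of LFF graphs on $\{1,\dots,n\}$ for which Problem~\ref{prob} is solvable in the plane is
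\[
\prod_{i=3}^n\frac{2i-5}{\binom{i-1}2}\le\frac{4^{n-2}}{(n-1)!}.
\]
It equals $1$ for $n\le4$, $5/6$ for $n=5$, and $11/60$ for $n=8$. The five-agent graph of the introduction is therefore the smallest unsolvable LFF graph. For $d\ge3$ the proportion is $1$ for every $n$.

\section{Conclusion}\label{sec:end}

For $C^1$ memoryless laws and non-collinear targets, exponential stabilization can be combined with almost global collision-free convergence on every ordered LFF graph when $d\geq3$. On LFF graphs in the plane, this is possible exactly when the graph is triangulated. Our gains are computed offline from the whole target, and we prove no uniform lower bound on the distances between agents.

We have not decided the planar problem for ordered LFF graphs in which every follower is braced but no spanning triangulated LFF subgraph exists. An example is $\N_3=\N_4=\{1,2\}$, $\N_5=\{2,3,4\}$, $\N_6=\{3,5\}$, $\N_7=\{4,5\}$. Closing this gap, and finding the corresponding planar condition for graphs with directed cycles, are natural next steps.

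\begin{thebibliography}{99}
\bibitem{ZZ19} S. Zhao and D. Zelazo, ``Bearing rigidity theory and its applications for control and estimation of network systems: Life beyond distance rigidity,'' \emph{IEEE Control Syst. Mag.}, vol.~39, no.~2, pp.~66--83, 2019.
\bibitem{ZZ16} S. Zhao and D. Zelazo, ``Bearing rigidity and almost global bearing-only formation stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~5, pp.~1255--1268, 2016.
\bibitem{Trinh} M. H. Trinh, S. Zhao, Z. Sun, D. Zelazo, B. D. O. Anderson, and H.-S. Ahn, ``Bearing-based formation control of a group of agents with leader-first follower structure,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~2, pp.~598--613, 2019.
\bibitem{SZ} J. Shi and D. Zelazo, ``Extending the leader-first follower structure for bearing-only formation control on directed graphs,'' arXiv:2501.12355, 2025.
\bibitem{Song} Z. Song, L. Liu, and G. Feng, ``Singular configuration analysis and rigidity margin acquisition for bearing-only formation tracking,'' arXiv:2612.07041, 2026.
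\bibitem{Tron} R. Tron, J. Thomas, G. Loianno, K. Daniilidis, and V. Kumar, ``Bearing-only formation control with auxiliary distance measurements, leaders, and collision avoidance,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016, pp.~1806--1813.
\bibitem{KT} A. Karimian and R. Tron, ``Bearing-only consensus and formation control under directed topologies,'' arXiv:1910.00183, 2019.
\bibitem{Path} ``Path following for formations: Guiding vector fields in relative coordinates,'' arXiv:2612.40231.
\bibitem{CBB} X. Chen, M.-A. Belabbas, and T. Ba\c{s}ar, ``Global stabilization of triangulated formations,'' \emph{SIAM J. Control Optim.}, vol.~55, no.~1, pp.~172--199, 2017.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\bibitem{Brockett} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983, pp.~181--191.
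\bibitem{Aizenman} M. Aizenman, ``A sufficient condition for the avoidance of sets by measure preserving flows in $\R^n$,'' \emph{Duke Math. J.}, vol.~45, no.~4, pp.~809--813, 1978.
\bibitem{Chang} D. E. Chang, S. C. Shadden, J. E. Marsden, and R. Olfati-Saber, ``Collision avoidance for multiple agent systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2003, pp.~539--543.
\end{thebibliography}
\end{document}
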